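# A FULLY EFFICIENT REGRESSION ESTIMATOR WITH EXACTLY MINIMAX BIAS OVER HELLINGER NEIGHBORHOODS OF THE NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

We construct an equivariant regression estimator by correcting an initial one, such as the weighted least squares estimator of Gervini and Yohai. The correction has no tuning constant. It preserves breakdown points up to $1/2$, and it preserves full efficiency for i.i.d. carriers and normal errors. Suppose that carriers and errors are jointly normal with unknown parameters, and consider all distributions whose squared Hellinger affinity with the model is at least $1-\varepsilon$. This neighborhood contains the gross-error one. The maximum bias of the estimated slopes over it is $2\sqrt{\varepsilon(1-\varepsilon)}/(1-2\varepsilon)$, and no functional does better. This holds in every dimension and for all $\varepsilon<1/2$ simultaneously. For fixed dimension and fixed $0<\varepsilon<1/2$, the worst-case error quantiles of level above $1/2$ are also optimal up to $o(n^{-1/2})$. Under gross errors alone the bias is $O(\varepsilon^{3/4})$, and minimaxity is not claimed.

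*Key words and phrases.* Breakdown point, efficient estimation, Hellinger neighborhood, minimax bias.

## 1. Introduction

Gervini and Yohai (2002) proved that a regression estimator can have both breakdown point $1/2$ and full efficiency under normal errors. Their robust and efficient weighted least squares estimator (REWLSE) is therefore optimal at two extremes: when the model is exact, and when almost half of the data are outliers. Between these extremes their theorems say that the bias is finite. We ask whether one estimator can be optimal at every level in between.

Bondell and Stefanski (2013) and Maronna and Yohai (2015) improved the finite-sample efficiency of high-breakdown regression. Roy, Basu, Ghosh and Basu (2026) optimized the variance under a breakdown constraint within a class of minimum divergence estimators. Minimax bias under gross errors was studied within particular classes by Martin, Yohai and Zamar (1989). The projection estimators of Maronna and Yohai (1993) have about twice the smallest possible bias, and Gao (2020) obtained optimal rates for deepest regression.

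The closest earlier work concerns Hellinger neighborhoods. Minimum Hellinger distance estimators are efficient and can have breakdown point $1/2$ [Beran (1977), Lindsay (1994)]. Sharp minimax results are known for balls of radius $O(n^{-1/2})$ [Beran (1980), Rieder (1994), Kitamura, Otsu and Evdokimov (2013)]. Donoho and Liu (1988) showed that the minimum Hellinger distance functional has optimal sensitivity and, in invariant problems, optimal breakdown point. At a fixed radius, their general bias bound loses a factor two in the radius. The $\rho$-estimators of Baraud and Birgé (2018) satisfy nonasymptotic bounds at all radii, up to constant factors.

We introduce the Hellinger-corrected estimator (HCE). It keeps the breakdown point and efficiency of the REWLSE, and has two further properties at jointly normal models with unknown mean and covariance.

1. Its slopes have exactly minimax bias, among all functionals, on every Hellinger neighborhood on which a finite bias is possible (Theorem 3.1).
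2. It is efficient under contamination too. On each fixed neighborhood, the upper quantiles of its error attain the minimax bound including the term of order $n^{-1/2}$ (Theorem 4.2).

To our knowledge neither property was known for any multiple regression estimator. The lower bounds are two-point arguments in the tradition of Huber (1964), Donoho and Liu (1988) and He and Simpson (1993). The main work is to show that they are attained in every dimension, although the norm that measures the bias is unknown.

The two optimality results concern the slopes and require normal carriers. The HCE is not claimed to be minimax for gross errors alone, and we give no practical algorithm for it.

Section 2 defines the estimator. Its robustness is studied in Section 3 and its asymptotics in Section 4. The proofs are in two Appendices.

## 2. The Hellinger-corrected estimator

We observe i.i.d. vectors $\mathbf z_i=(\mathbf x_i,y_i)\in\mathbb R^d$, where $d=p+1\ge2$, with empirical distribution $H_n$. The regression model is

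$$y_i=\theta_0+\mathbf x_i'\theta+u_i,\qquad u_i\text{ independent of }\mathbf x_i. \tag{1}$$

Equivariance refers to the maps $(\mathbf x,y)\mapsto(A\mathbf x+\mathbf a,\ \lambda y+\mathbf x'\mathbf v+v_0)$ with $A$ nonsingular and $\lambda\neq0$.

Let $\mathcal M$ be the set of nonsingular normal laws on $\mathbb R^d$. Each $P\in\mathcal M$ has a density $f_P$, a slope $\theta_P$, a carrier covariance $\Sigma_P$ and an error variance $\sigma_P^2$. We use the customary invariant bias and two increasing or decreasing transforms of it:

$$b(\mathbf t,P)=\frac{\{(\mathbf t-\theta_P)'\Sigma_P(\mathbf t-\theta_P)\}^{1/2}}{\sigma_P},\qquad \alpha(\mathbf t,P)=\arctan b(\mathbf t,P),\qquad c(\mathbf t,P)=\cos^2\frac{\alpha(\mathbf t,P)}2 .$$

Note that $1/2<c\le1$.

The Hellinger affinity $\rho(H,P)=\int\sqrt{dH\,dP}$ vanishes when $H$ is discrete, so we need a substitute. Let $\mathcal Q$ be the set of densities of mixtures of at most $p+3$ members of $\mathcal M$. For any distribution $H$ define

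$$s(P,H)=\inf_{q\in\mathcal Q}\int\frac{f_P}{q}\,dH .$$

The Cauchy–Schwarz inequality and the choice $q=f_P$ give

$$\rho^2(H,P)\le s(P,H)\le1. \tag{2}$$

Ratios of this kind are familiar from robust tests between Hellinger balls [Birgé (1984), Baraud and Birgé (2018)].

We require a slope to be close to $\theta_P$ whenever $s(P,H)$ is large:

$$K(H)=\{\mathbf t\in\mathbb R^p:\ c(\mathbf t,P)\ge s(P,H)\ \text{ for all }P\in\mathcal M\}. \tag{3}$$

The constraint due to $P$ is void if $s(P,H)\le1/2$. Otherwise it is a compact, possibly one-point, ellipsoid centered at $\theta_P$. The following result is the basis of the paper.

**THEOREM 2.1.** *The set $K(H)$ is nonempty for every distribution $H$ on $\mathbb R^d$.*

Let $(\tilde T_0,\tilde{\mathbf T})$ be an initial equivariant functional of intercept and slope, for instance the REWLSE. If $\tilde{\mathbf T}(H)\in K(H)$, put $\mathbf T(H)=\tilde{\mathbf T}(H)$. Otherwise $K(H)$ is compact and convex, and $\mathbf T(H)$ is its first point on the segment from $\tilde{\mathbf T}(H)$ to its centroid. The intercept is

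$$T_0(H)=\tilde T_0(H)+\operatorname{med}_H\big[\mathbf x'\{\tilde{\mathbf T}(H)-\mathbf T(H)\}\big],$$

where med is the midpoint of the interval of medians. The HCE is $(T_0,\mathbf T)$, and $\mathbf T_n=\mathbf T(H_n)$. It is equivariant because $s$ and $b$ are invariant.

Moving an efficient estimator into a robust constraint set is the idea of Maronna and Yohai (2015). Their set is a ball of tuned radius around a robust estimator. For regression through the origin, restrict $P$ in (3) to centered laws, keep $\mathcal Q$, and omit the intercept and translations. All results and proofs below then hold with $\mathcal M$ read as the centered laws.

## 3. Robustness of the HCE

### 3.1. Minimax bias

Consider the Hellinger and gross-error neighborhoods

$$\mathcal N_\varepsilon(P)=\{H:\rho^2(H,P)\ge1-\varepsilon\},\qquad \mathcal H_\varepsilon(P)=\{(1-\varepsilon)P+\varepsilon Q: Q\text{ arbitrary}\}.$$

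The first contains the second. It also contains every law obtained from $P$ by discarding a set of probability $\varepsilon$ and renormalizing. For $0\le\varepsilon<1/2$ let

$$\alpha_\varepsilon=\arccos(1-2\varepsilon),\qquad \beta(\varepsilon)=\tan\alpha_\varepsilon=\frac{2\sqrt{\varepsilon(1-\varepsilon)}}{1-2\varepsilon}.$$

**THEOREM 3.1.** *For every $p\ge1$, $P\in\mathcal M$ and $0\le\varepsilon<1/2$,*

$$\sup_{H\in\mathcal N_\varepsilon(P)}b(\mathbf T(H),P)=\beta(\varepsilon).$$

*Every functional $\mathbf T^*$, equivariant or not, satisfies*

$$\sup_{P\in\mathcal M}\ \sup_{H\in\mathcal N_\varepsilon(P)}b(\mathbf T^*(H),P)\ge\beta(\varepsilon),$$

*and the left side is infinite when $\varepsilon\ge1/2$.*

The functional $\mathbf T$ does not depend on $\varepsilon$, and the minimax value does not depend on $p$.

### 3.2. Bias under gross errors

Write $\mathcal B_{\mathbf T}(\varepsilon)$ for the supremum of $b(\mathbf T(H),P)$ over $P\in\mathcal M$ and $H\in\mathcal H_\varepsilon(P)$. This is much smaller than $\beta(\varepsilon)$ for small $\varepsilon$.

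**THEOREM 3.2.** (i) *Let $\varepsilon<1/2$ and $\mathcal B_{\mathbf T}(\varepsilon)=\sinh r$. Then*

$$1+\operatorname{sech}(r+v)\ge2(1-\varepsilon)\operatorname{sech}^2(v/2)\qquad\text{for all }v\ge0. \tag{4}$$

*In particular, $\mathcal B_{\mathbf T}(\varepsilon)\le\{4+o(1)\}(\varepsilon/3)^{3/4}$ as $\varepsilon\to0$, uniformly in $p$.*

(ii) *If a functional $\mathbf T^*$ satisfies $\sup_P\sup_{H\in\mathcal N_\varepsilon(P)}b(\mathbf T^*(H),P)\le\{1+o(1)\}\beta(\varepsilon)$ as $\varepsilon\to0$, then $\mathcal B_{\mathbf T^*}(\varepsilon)/\varepsilon\to\infty$.*

With $e^v=9/5$, (4) reads $\operatorname{sech}(r+v)\ge(41-90\varepsilon)/49$. This gives the fourth column of Table 1, rounded upward. The LMS (least median of squares) and REWLS columns are the point-mass values computed by Gervini and Yohai (2002) for normal errors and carriers.

TABLE 1. *Maximum biases at the normal model*

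| $\varepsilon$ | LMS, point masses | REWLS, point masses | HCE, gross errors (upper bound) | HCE, $\mathcal N_\varepsilon$ (exact) |
|---|---|---|---|---|
| 0.05 | 0.53 | 0.54 | 0.22 | 0.48 |
| 0.10 | 0.83 | 0.85 | 0.42 | 0.75 |
| 0.15 | 1.14 | 1.17 | 0.63 | 1.02 |
| 0.20 | 1.52 | 1.56 | 0.89 | 1.33 |

At these levels, the worst case of the HCE over the whole Hellinger neighborhood is below that of the REWLSE over point masses.

Projection estimators have gross-error bias of order $\varepsilon$, which is better than the bound in (i). Part (ii) shows that no functional with that property is minimax on Hellinger neighborhoods, even asymptotically. We do not claim that the exponent $3/4$ is the best possible.

### 3.3. Breakdown points

No model is needed here. Given a sample $\mathbf Z$ of size $n$, let $\mathcal Z_m$ be the set of samples obtained by replacing at most $m$ of its points.

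**THEOREM 3.3.** *Let $\mathcal F$ be either $\mathcal H_\varepsilon(H_0)$, with $H_0$ arbitrary and $\varepsilon<1/2$, or the set of empirical distributions of the samples in $\mathcal Z_m$, with $m<n/2$. If $(\tilde T_0,\tilde{\mathbf T})$ is bounded on $\mathcal F$, then so is $(T_0,\mathbf T)$.*

No regression equivariant estimator tolerates $m\ge n/2$ replacements [Rousseeuw and Leroy (1987)]. Hence the correction loses nothing in finite-sample breakdown point. With the REWLSE as initial estimator, Theorems 3.1 and 3.3 of Gervini and Yohai (2002) carry over, up to the equivariant limit $1/2$.

## 4. Asymptotics of the HCE

In this section $p$ is fixed, and probabilities are outer probabilities where necessary. Let $\mathbf T_n^{\rm LS}$ be the least squares slope.

**THEOREM 4.1.** *Let the sample be i.i.d. from $H_0$.*

(i) *Suppose that $H_0\notin\mathcal M$ satisfies (1) with errors symmetric about $0$, and that $\tilde{\mathbf T}(H_n)\to\theta$ in probability. Then the HCE equals the initial estimator with probability tending to one.*

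(ii) *Suppose that $H_0\in\mathcal M$ and $m=o(n)$. Then, whatever the initial estimator,*

$$\sup_{\mathbf Z^*\in\mathcal Z_m}\|\mathbf T_n(\mathbf Z^*)-\mathbf T_n^{\rm LS}(\mathbf Z)\|=O_P\left\{\left(\frac{m+\log^2n}{n}\right)^{3/4}\right\}.$$

**COROLLARY 4.1.** *Suppose that the errors in (1) are centered normal and the carriers have a finite nonsingular covariance matrix. If the initial estimator differs from the least squares estimator by $o_P(n^{-1/2})$, then so does the HCE, intercept included.*

Theorem 4.1 of Gervini and Yohai (2002) gives conditions under which the REWLSE is such an initial estimator. Part (ii) also shows that, at jointly normal models, the slopes stay fully efficient after $o(n^{1/3})$ arbitrary replacements.

We now turn to efficiency when the contamination does not vanish. For a slope estimator $\mathbf T_n^*$ define

$$R_n(\mathbf T_n^*,\varepsilon,\tau)=\sup_{P\in\mathcal M}\ \sup_{H\in\mathcal N_\varepsilon(P)}\mathbb P_H\left\{b(\mathbf T_n^*,P)>\tan\left(\alpha_\varepsilon+\frac{\tau}{\sqrt n}\right)\right\},$$

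where $\mathbb P_H$ refers to an i.i.d. sample from $H$.

**THEOREM 4.2.** *For every $0<\varepsilon<1/2$ and $\tau>0$,*

$$\lim_{n\to\infty}R_n(\mathbf T_n,\varepsilon,\tau)=1-\Phi(\tau).$$

*Every sequence of estimators satisfies $\liminf_n R_n(\mathbf T_n^*,\varepsilon,\tau)\ge1-\Phi(\tau)$.*

On the angular scale, the worst-case upper quantiles are thus those of the minimax bias plus a $N(0,1/n)$ variable. The variance is that of one standardized least squares coefficient on clean data, whatever $\varepsilon$ and $p$.

## APPENDIX A

**Proofs of the robustness results.** For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The affinity of two normal laws with covariances $A$ and $B$ is at most

$$\rho(A,B)=(\det A\det B)^{1/4}\det\{(A+B)/2\}^{-1/2},$$

with equality when the means agree. This quantity is invariant under $(A,B)\mapsto(CAC',CBC')$.

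If $\varphi$ is odd, increasing and concave on $[0,\infty)$, then

$$|\varphi(v)-\varphi(w)|\le2\varphi(|v-w|/2). \tag{5}$$

For $v,w$ of opposite signs this is Jensen's inequality. For equal signs, subadditivity gives $|\varphi(v)-\varphi(w)|\le\varphi(|v-w|)\le2\varphi(|v-w|/2)$. We apply (5) to

$$\zeta(v)=\operatorname{sign}(v)(\log\cosh v)^{1/2},\qquad a(v)=\operatorname{sign}(v)\arccos e^{-v^2/2}.$$

To check concavity, note that $(\sqrt L)''$ has the sign of $2LL''-(L')^2$. For $L=\log\cosh$ this is nonpositive, because $\log(1+\sinh^2v)\le\sinh^2v$. For $L=-\log\cos$ it is nonnegative, because $-\log(1-\sin^2v)\ge\sin^2v$. Thus $\zeta$ is concave, and $a$ is the inverse of the increasing convex function $\sqrt{-2\log\cos}$.

For positive definite $A$, define the matrix $W(A)=\zeta(\log A)$ by applying the functions to the eigenvalues.

**LEMMA A.1.** $\rho(A,B)\le\exp\{-\|W(A)-W(B)\|^2/8\}$.

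PROOF. Let $A$ and $B$ have orthonormal eigenvectors $\mathbf v_k$ and $\mathbf w_l$, with eigenvalues $A_k$ and $B_l$. The matrix $\pi_{kl}=(\mathbf v_k'\mathbf w_l)^2$ is doubly stochastic. These weights are standard in quantum information [Petz (1986), Nussbaum and Szkoła (2009)], and the variational step that follows is of a kind familiar there.

For $\lambda\ge0$ put $X=(A+B+\lambda I)^{-1}$ and $X_{kl}=\mathbf v_k'X\mathbf w_l$. Then

$$\begin{aligned}\operatorname{tr}X&=2\operatorname{tr}X-\operatorname{tr}\{X(A+B+\lambda I)X\}\\&=\sum_{k,l}\{2X_{kl}\mathbf v_k'\mathbf w_l-(A_k+B_l+\lambda)X_{kl}^2\}\le\sum_{k,l}\frac{\pi_{kl}}{A_k+B_l+\lambda}.\end{aligned}$$

Hence $\log\det(A+B+\lambda I)-\sum\pi_{kl}\log(A_k+B_l+\lambda)$ is nonincreasing in $\lambda$. It tends to $0$ at infinity, so it is nonnegative at $\lambda=0$. Together with (5), this gives

$$\begin{aligned}-2\log\rho(A,B)&\ge\sum_{k,l}\pi_{kl}\log\cosh\frac{\log A_k-\log B_l}2\\&\ge\frac14\sum_{k,l}\pi_{kl}\{\zeta(\log A_k)-\zeta(\log B_l)\}^2=\frac14\|W(A)-W(B)\|^2.\qquad\square\end{aligned}$$

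For a symmetric matrix $W$ define

$$\gamma(W)=\cos\frac{a(\|W\|)}2,\qquad U(W)=\frac{W}{\|W\|}\sin\frac{a(\|W\|)}2,\qquad U(0)=0.$$

Both functions are continuous.

**LEMMA A.2.** $\exp\{-\|W_1-W_2\|^2/8\}\le\gamma(W_1)\gamma(W_2)+\langle U(W_1),U(W_2)\rangle$.

PROOF. Fix $v=\|W_1\|$ and $w=\|W_2\|$. As functions of the cosine of the angle between $W_1$ and $W_2$, the left side is convex and the right side is affine. It therefore suffices to treat the cosines $\pm1$. There the inequality reads

$$\cos a(|v\mp w|/2)\le\cos\big[\{a(v)\mp a(w)\}/2\big],$$

which follows from (5). □

**LEMMA A.3.** *Let $\mathbf t$ be the slope of $N(0,\Omega)$, let $P\in\mathcal M$ have covariance $\Omega_P$, and put $W=W(\Omega^{-1/2}\Omega_P\Omega^{-1/2})$. Then $c(\mathbf t,P)\ge\gamma(W)^2$.*

PROOF. We may assume $\mathbf t\ne\theta_P$. The forms $y-\mathbf x'\mathbf t$ and $\mathbf x'(\theta_P-\mathbf t)$ are uncorrelated under $N(0,\Omega)$. Under $P$ their correlation is $\sin\alpha$, where $\alpha=\alpha(\mathbf t,P)$.

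Let $e^{\ell_1}\ge\dots\ge e^{\ell_d}$ be the eigenvalues of $S=\Omega^{-1/2}\Omega_P\Omega^{-1/2}$. Wielandt's inequality [Horn and Johnson (1985), Section 7.4] states that orthogonal vectors $\mathbf v,\mathbf w$ satisfy

$$|\mathbf v'S\mathbf w|\le\tanh\{(\ell_1-\ell_d)/2\}\,(\mathbf v'S\mathbf v\ \mathbf w'S\mathbf w)^{1/2}.$$

Consequently

$$\cos^{-2}\alpha\le\cosh^2\frac{\ell_1-\ell_d}2\le\cosh\ell_1\cosh\ell_d\le\prod_k\cosh\ell_k=e^{\|W\|^2}.$$

That is, $\alpha\le a(\|W\|)$. □

PROOF OF THEOREM 2.1. The argument is modeled on the extension theorems of Kirszbraun (1934) and Valentine (1945). Each nonvoid constraint in (3) is compact and convex. By Helly's theorem it is enough to satisfy the constraints of any $p+1$ laws $P_1,\dots,P_{p+1}$. Denote their covariances by $\Omega_i$, and put $\psi_i=f_{P_i}^{1/2}$ and $s_i=s(P_i,H)$.

Take $\mu_i\ge0$, not all zero, and let $\Psi=\sum\mu_j\psi_j$. Each product $\psi_i\psi_j$ is a multiple of a normal density, so $\psi_i\Psi/\int\psi_i\Psi$ belongs to $\mathcal Q$. Thus $s_i\le\int\psi_i\Psi\,d\mathbf z\cdot\int(\psi_i/\Psi)\,dH$. Since $\sum\mu_i\psi_i/\Psi=1$, the Cauchy–Schwarz inequality yields

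$$\Big(\sum_i\mu_i\sqrt{s_i}\Big)^2\le\int\Psi^2\,d\mathbf z=\sum_{i,j}\mu_i\mu_j\rho(P_i,P_j). \tag{6}$$

For a symmetric $d\times d$ matrix $A$ define

$$W_i(A)=W(e^{-A/2}\Omega_ie^{-A/2}),\qquad \mu_i(A)=\{\sqrt{s_i}-\gamma(W_i(A))\}^+,\qquad V(A)=\sum_i\mu_i(A)U(W_i(A)).$$

Lemma A.1, applied to $e^{-A/2}\Omega_ie^{-A/2}$ and $e^{-A}$, gives $\|W_i(A)+\zeta(A)\|^2\le-8\log\rho(\Omega_i,I)$. Hence, for a constant $C$,

$$\langle W_i(A),A\rangle\le C\|A\|-\operatorname{tr}\{A\zeta(A)\}\le C\|A\|-d^{-1/2}\|A\|\,\zeta(d^{-1/2}\|A\|).$$

This is negative for large $\|A\|$. So the continuous field $V$ satisfies $\langle V(A),A\rangle\le0$ on a large sphere. By Brouwer's theorem, $V(A)=0$ for some $A$.

Fix this $A$, and suppose that the $\mu_i=\mu_i(A)$ are not all zero. By (6) and Lemmas A.1 and A.2,

$$\Big(\sum_i\mu_i\sqrt{s_i}\Big)^2\le\Big(\sum_i\mu_i\gamma(W_i(A))\Big)^2+\|V(A)\|^2=\Big(\sum_i\mu_i\gamma(W_i(A))\Big)^2.$$

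This says that $\sum\mu_i^2\le0$, a contradiction. Therefore $s_i\le\gamma(W_i(A))^2$ for all $i$. By Lemma A.3, the slope of $N(0,e^A)$ satisfies all $p+1$ constraints. □

The remaining proofs use one family of models. For real $r$, let $P_r=N(0,e^{rJ})$ with $J=\mathbf e_1\mathbf e_d'+\mathbf e_d\mathbf e_1'$, and let $f_r$ be its density. Under $P_r$, the variables $x_1$ and $y$ have variance $\cosh r$ and covariance $\sinh r$. The other coordinates are independent standard normals. Direct computation gives

$$b(\mathbf 0,P_r)=|\sinh r|,\qquad b(\mathbf t,P_r)\ge|\sinh r-t_1\cosh r|,\qquad \rho(P_r,P_{r'})=\operatorname{sech}\frac{r-r'}2. \tag{7}$$

Also, as $r\to0$,

$$(f_r/f_0)^{1/2}=\exp\left\{\frac{x_1y\sinh r}2-\frac{(\cosh r-1)(x_1^2+y^2)}4\right\}=1+\frac r2x_1y+O(r^2)\quad\text{in }L^4(P_0). \tag{8}$$

Any pair $(\mathbf t,P)$ can be mapped to $(\mathbf 0,P_r)$, with $\sinh r=b(\mathbf t,P)$, by one of the equivariance transformations.

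PROOF OF THEOREM 3.1. If $H\in\mathcal N_\varepsilon(P)$, then (2) and (3) give $c(\mathbf T(H),P)\ge1-\varepsilon=\cos^2(\alpha_\varepsilon/2)$. This is the upper bound.

For the lower bound take $0\le\alpha<\pi/2$ and $\sinh r=\tan\alpha$. By (7), $\rho(P_r,P_{-r})=\cos\alpha$. The law $H$ with density $(f_r^{1/2}+f_{-r}^{1/2})^2/(2+2\cos\alpha)$ has affinity $\cos(\alpha/2)$ with both $P_r$ and $P_{-r}$. By (7) again, every $\mathbf t$ has bias at least $\tan\alpha$ for one of these two laws. Take $\alpha=\alpha_\varepsilon$ if $\varepsilon<1/2$, and let $\alpha\uparrow\pi/2$ otherwise. For an equivariant functional the maximum bias is the same at all $P\in\mathcal M$, which gives the stated equality. □

PROOF OF THEOREM 3.2. (i) Let $H\in\mathcal H_\varepsilon(P)$. We may assume $\mathbf T(H)=\mathbf 0$ and $P=P_r$ with $r\ge0$. Since $H\ge(1-\varepsilon)P_r$,

$$\frac{1+\operatorname{sech}(r+v)}2=c(\mathbf 0,P_{r+v})\ge\rho^2(H,P_{r+v})\ge(1-\varepsilon)\operatorname{sech}^2(v/2).$$

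Taking the supremum over $H$ gives (4). With $v^4=16\varepsilon/3$, Taylor expansion turns (4) into $\operatorname{sech}(r+v)\ge\operatorname{sech}v-v^4/2+O(v^6)$. Hence $r\le\{1+o(1)\}v^3/2$, and $v^3/2=4(\varepsilon/3)^{3/4}$.

(ii) Let $Q$ have a bounded density $k$ with respect to $P_0$. Put $\mu=E_Q(x_1y)$, which can be made as large as we wish, and $v=E_{P_0}(k-1)^2$. Take $H=(1-\varepsilon)P_0+\varepsilon Q$ and $r=\lambda\varepsilon$, with $\lambda>0$ fixed. By (8),

$$1-\rho^2(H,P_r)\le2\{1-\rho(H,P_r)\}=\frac{\varepsilon^2}4(\lambda^2-2\lambda\mu+v)+O(\varepsilon^3).$$

Let $t_1$ be the first coordinate of $\mathbf T^*(H)$. Since $\beta(\varepsilon)\sim2\sqrt\varepsilon$, the hypothesis and (7) give

$$\liminf_{\varepsilon\to0}t_1/\varepsilon\ge\lambda-(\lambda^2-2\lambda\mu+v)^{1/2}.$$

The right side tends to $\mu$ as $\lambda\to\infty$, and $\mathcal B_{\mathbf T^*}(\varepsilon)\ge t_1$. □

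**LEMMA A.4.** *Let $P^{(j)}\in\mathcal M$ have no subsequence that converges in $\mathcal M$. Then there are a subsequence and a hyperplane $L$ such that, for every compact $D$ disjoint from $L$ and all distributions $H^{(j)}$,*

$$\limsup_j s(P^{(j)},H^{(j)})\le1-\liminf_jH^{(j)}(D\cup L).$$

PROOF. Let $P^{(j)}$ have density $f^{(j)}$ and mean $\mathbf m_j$. Let $\lambda_j$ be the smallest eigenvalue of its covariance, with unit eigenvector $\mathbf v_j$.

If $\lambda_j$ is bounded away from $0$, then along a subsequence the determinant tends to infinity, or the covariance stays bounded and $\|\mathbf m_j\|\to\infty$. In both cases $f^{(j)}\to0$ locally uniformly, and any $L$ will do.

Otherwise pass to a subsequence with $\lambda_j\to0$, $\mathbf v_j\to\mathbf v$ and $\mathbf v_j'\mathbf m_j\to w\in[-\infty,\infty]$. We have

$$f^{(j)}(\mathbf z)\le(2\pi\lambda_j)^{-d/2}\exp\big[-\{\mathbf v_j'(\mathbf z-\mathbf m_j)\}^2/2\lambda_j\big].$$

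So $f^{(j)}\to0$ locally uniformly off $L=\{\mathbf v'\mathbf z=w\}$. If $w$ is infinite, any $L$ will do.

Now use $q=(1-2\eta)f^{(j)}+\eta f_0+\eta\varphi$, where the normal density $\varphi$ is made to tend to infinity at each point of $L$. Dominated convergence gives

$$s(P^{(j)},H^{(j)})\le\frac{1-H^{(j)}(D\cup L)}{1-2\eta}+\sup_D\frac{f^{(j)}}{\eta f_0}.$$

Let $j\to\infty$ and then $\eta\to0$. □

PROOF OF THEOREM 3.3. For each hyperplane $L$ there is a compact $D$ disjoint from $L$ with $\inf_{H\in\mathcal F}H(D\cup L)>1/2$. By Lemma A.4, the set

$$\mathcal C=\{P:s(P,H)>1/2\text{ for some }H\in\mathcal F\}$$

is relatively compact in $\mathcal M$.

If $H\in\mathcal F$ and $\mathbf T(H)\ne\tilde{\mathbf T}(H)$, some $P$ satisfies $c(\tilde{\mathbf T}(H),P)<s(P,H)\le c(\mathbf T(H),P)$. Then $P\in\mathcal C$ and $b(\mathbf T(H),P)<b(\tilde{\mathbf T}(H),P)$. Hence $\mathbf T$ is bounded on $\mathcal F$. Some ball has mass above $1/2$ under all $H\in\mathcal F$, so the median in the definition of $T_0$ is bounded too. □

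## APPENDIX B

**Proofs of the asymptotic results.** Write $H(g)=\int g\,dH$ and $H(g;A)=\int_Ag\,dH$. Constants $C$ depend only on $p$.

We use two published facts. First, a parametric family of sets defined by one formula involving arithmetic operations, inequalities and the exponential function has finite Vapnik–Chervonenkis (VC) dimension [Wilkie (1996), Laskowski (1992)]. Second, for a class of finite VC dimension and $n\ge2$, with probability at least $1-1/n$ all its sets satisfy

$$|H_n(A)-H(A)|\le C\left\{\sqrt{H(A)\log n/n}+\log n/n\right\}, \tag{9}$$

where $C$ depends only on that dimension [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1, with Sauer's lemma].

Fix $P\in\mathcal M$ with density $f$, and a distribution $H$. Put $\rho=\rho(H,P)$. Let $h$ be a density of the absolutely continuous part of $H$ that vanishes on a null set carrying the singular part. Define $g^*=\rho\sqrt{f/h}$ where $h>0$, and $g^*=0$ elsewhere. Then

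$$H(g^*)=\rho^2,\qquad H(g^{*2}\chi)\le\rho^2P(\chi)\quad\text{for all }\chi\ge0. \tag{10}$$

A subscript $M$ denotes truncation: $g_M=\min(g,M)$.

**LEMMA B.1.** *For $M>0$ and $n\ge2$, with $\mathbb P_H$-probability at least $1-1/n$, all functions $g=f/q$ with $q\in\mathcal Q$ satisfy*

$$H_n(g_M)\ge\rho^2+(H_n-H)(g_M^*)-\frac{CM\log^2n}n-\frac8MH(g^{*2};\,g>M,\ g^*>M/4).$$

PROOF. Put $\varphi=(g_M-g_M^*)/M\in[-1,1]$ and $\Delta=g_M+g^{*2}/g-2g^*$. By (10) with $\chi=1/g$, we have $H(g_M)\ge\rho^2+H(\Delta)$.

Where $g\le M$, $\Delta=(g-g^*)^2/g\ge M\varphi^2$. Where $g>M$, $\Delta\ge M-2g^*$. The latter is at least $M/2$ if $g^*\le M/4$, and at least $M-8g^{*2}/M$ otherwise. Therefore

$$H(g_M)\ge\rho^2+\frac M2H(\varphi^2)-\frac8MH(g^{*2};\,g>M,\ g^*>M/4). \tag{11}$$

The sets $\{\pm\varphi>v\}$ are preimages, under the fixed map $\mathbf z\mapsto(\mathbf z,g_M^*(\mathbf z))$, of the sets $\{(\mathbf z,w):\pm(g_M(\mathbf z)-w)>Mv\}$. Their VC dimension is thus bounded in terms of $p$ alone. For $1/n\le v\le1$, (9) and the arithmetic–geometric mean inequality give

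$$|(H_n-H)(\pm\varphi>v)|\le vH(\pm\varphi>v)+\frac{C\log n}{nv}.$$

Integrating over $v$, with the trivial bound on $(0,1/n)$, we obtain

$$|(H_n-H)(\varphi)|\le\tfrac12H(\varphi^2)+C\log^2n/n.$$

Combine this with (11) in the identity $H_n(g_M)=H(g_M)+(H_n-H)(g_M^*)+M(H_n-H)(\varphi)$. □

PROOF OF THEOREM 4.1. (i) Assume $\theta=\mathbf 0$ and $\theta_0=0$. Almost surely $H_n\to H_0$ weakly and, by the VC theorem, $H_n(L)\to H_0(L)$ for all hyperplanes $L$. Fix such a sample path. It suffices to show that some neighborhood of $\mathbf 0$ lies in $K(H_n)$ for all large $n$.

If not, then along a subsequence there are $\mathbf t_n\to\mathbf 0$ and $P^{(n)}$ with $s(P^{(n)},H_n)>c(\mathbf t_n,P^{(n)})>1/2$. For each $L$ there is a compact $D$ disjoint from $L$ with $\liminf H_n(D\cup L)>1/2$. By Lemma A.4 we may therefore assume $P^{(n)}\to P\in\mathcal M$. Let $f^{(n)}$ and $f$ be the densities, and put $c=c(\mathbf 0,P)$.

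Let $q$ be a normal mixture with at most three components. Then $(1-\eta)q+\eta f^{(n)}\in\mathcal Q$. The ratios $f^{(n)}/\{(1-\eta)q+\eta f^{(n)}\}$ are bounded by $1/\eta$ and converge locally uniformly. Letting $n\to\infty$ and then $\eta\to0$ gives

$$c\le H_0(f/q). \tag{12}$$

Put $\psi=\sqrt f$, $\bar\psi(\mathbf x,y)=\psi(\mathbf x,-y)$ and $\kappa=\int\psi\bar\psi$. Let $\ell(\mathbf x)=E_P(y\mid\mathbf x)$. Under $P$ we have $\ell/\sigma_P\sim N(\nu,b^2)$ for some $\nu$, where $b=b(\mathbf 0,P)$. Thus

$$\kappa=E_Pe^{-\ell^2/2\sigma_P^2}=(2c-1)\exp\{-\nu^2/2(1+b^2)\}.$$

The density $q^*=\psi(\psi+\bar\psi)/(1+\kappa)$ has two components. Since $H_0$ is symmetric in $y$, we have $H_0(f/q^*)=(1+\kappa)/2$. By (12), $\nu=0$ and $H_0(f/q^*)=c$.

Next apply (12) to $(q^*+\eta\varphi)/(1+\eta)$, where $\varphi$ is any normal density. This gives

$$H_0\left(\frac{f\varphi}{q^*(q^*+\eta\varphi)}\right)\le c,$$

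and $\eta\downarrow0$ yields $H_0(f\varphi/q^{*2})\le c$. So all Gaussian smoothings of the measure $(f/q^{*2})\,dH_0$ have density at most $c$. By Fatou's lemma, the measure itself is at most $c$ times Lebesgue measure.

Thus $dH_0\le(\psi+\bar\psi)^2(2+2\kappa)^{-1}d\mathbf z$. Both sides have mass one, so they are equal. The conditional density of $y$ given $\mathbf x$ under $H_0$ is then proportional to

$$e^{-y^2/2\sigma_P^2}\cosh^2\{y\ell(\mathbf x)/2\sigma_P^2\}.$$

By independence it does not depend on $\mathbf x$. So the affine function $\ell$ is constant, and it is $0$ because $\nu=0$. Hence $\bar\psi=\psi$ and $H_0=P\in\mathcal M$, a contradiction.

(ii) Assume $H_0=P_0$. Put $\delta=\{(m+\log^2n)/n\}^{1/4}$ and $\xi=n^{-1}\sum x_{i1}y_i$, so that $\xi=O_P(\delta^2)$. Apply Lemma B.1 with $H=P_0$, $M=8$ and $P=P_r$ for $r=\pm\delta$.

By (7) and (8), $\rho^2=1-\delta^2/4+O(\delta^4)$, and $g^*=1+rx_1y/2+O(\delta^2)$ in $L^4(P_0)$. It follows that

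$$H(g^{*2};g^*>2)\le4H\{(g^*-1)^4\}=O(\delta^4).$$

This also bounds $H\{(g^*-g_M^*)^2\}$. Chebyshev's inequality now gives $(H_n-H)(g_M^*)=r\xi/2+O_P(\delta^4)$.

Replacing $m$ points changes $H_n(g_M)$ by at most $8m/n$. So, uniformly over the empirical distributions $H_n^*$ of samples in $\mathcal Z_m$,

$$s(P_r,H_n^*)\ge1-\delta^2/4+r\xi/2-O_P(\delta^4).$$

For $\mathbf t\in K(H_n^*)$ we have $\{1+b^2(\mathbf t,P_r)\}^{-1/2}\ge2s(P_r,H_n^*)-1$. Therefore $b^2(\mathbf t,P_r)\le\delta^2-2r\xi+O_P(\delta^4)$. Taking square roots and using (7),

$$\sinh\delta\mp t_1\cosh\delta\le\delta\mp\xi+O_P(\delta^3).$$

The two signs together give $t_1=\xi+O_P(\delta^3)$. The first coordinate of $\mathbf T_n^{\rm LS}$ is $\xi+O_P(1/n)$. The other coordinates are treated in the same way. □

PROOF OF COROLLARY 4.1. If $H_0\notin\mathcal M$, use Theorem 4.1(i). Otherwise part (ii) with $m=0$ gives $\mathbf T_n-\tilde{\mathbf T}(H_n)=o_P(n^{-1/2})$. The correction to the intercept is then $o_P(n^{-1/2})$ as well. □

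PROOF OF THEOREM 4.2. *Upper bound.* By equivariance take $P=P_0$. Consider any sequence $H=H^{(n)}\in\mathcal N_\varepsilon(P)$. We divide the functions $g=f_0/q$, $q\in\mathcal Q$, into two groups.

Suppose first that $P(g\le8)\le1/25$. Since $2^{-1/2}<\rho\le H(g>8)^{1/2}+P(g\le8)^{1/2}$, we have $H(g>8)>1/4$. By (9), with probability tending to one, all such $g$ satisfy $H_n(g>8)\ge1/8$. Hence they satisfy $H_n(g)\ge1$.

Suppose next that $P(g\le8)>1/25$, and put $k=p+3$. Then $q$ has a component $w\varphi$, with weight $w$, such that the quadratic polynomial $\pi=\log\{f_0/(w\varphi)\}$ satisfies $P(\pi\le\log8k)\ge1/(25k)$. Also $P(e^{-\pi})\le1$, so Markov's inequality gives

$$P(|\pi|\le\log50k)\ge1/(50k).$$

The polynomials of degree at most two with this property form a bounded set. Indeed, an unbounded sequence has a subsequence that tends to infinity in absolute value almost everywhere.

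Therefore $g\le e^\pi\le\exp\{C(1+\|\mathbf z\|^2)\}$. It follows that $P(g>M)\le CM^{-\eta}$ for some $\eta>0$ depending only on $p$. Choose $M=n^{1/(2+\eta)}$. By (10), both remainders in Lemma B.1 are then $o(n^{-1/2})$, uniformly over the second group.

Combining the two groups, with probability tending to one,

$$s(P,H_n)\ge\min\{1,\ 1-\varepsilon+(H_n-H)(g_M^*)-o(n^{-1/2})\}.$$

On the event $\alpha(\mathbf T_n,P)>\alpha_\varepsilon+\tau/\sqrt n$, we also have

$$s(P,H_n)\le c(\mathbf T_n,P)\le1-\varepsilon-\tau\sqrt{\varepsilon(1-\varepsilon)/n}+O(1/n).$$

Apart from a set of vanishing probability, that event thus implies

$$\sqrt n\,(H_n-H)(g_M^*)\le-\tau\sqrt{\varepsilon(1-\varepsilon)}+o(1).$$

By (10), and because $\rho^2\ge1-\varepsilon>1/2$,

$$\operatorname{Var}_H(g_M^*)\le\operatorname{Var}_H(g^*)\le\rho^2-\rho^4\le\varepsilon(1-\varepsilon).$$

Since $M=o(\sqrt n)$, Lindeberg's theorem applies along every subsequence on which this variance converges; if the limit is zero, use Chebyshev's inequality. As $\tau>0$, the upper limit of the probability is at most $1-\Phi(\tau)$.

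*Lower bound.* Fix $\tau'>\tau$. Put $\omega=\tau'/(2\sqrt n)$, $\alpha=\alpha_\varepsilon+2\omega$ and $\sinh r=\tan\alpha$. Define functions $\psi$ and $w$ by

$$f_{\pm r}^{1/2}=\psi\,\{\cos(\alpha/2)\pm w\sin(\alpha/2)\}.$$

Then $\psi$ is even in $y$, $w$ is odd in $y$, and $|w|\le\cot(\alpha/2)$. By (7), $\int\psi^2=\int\psi^2w^2=1$.

Let $H_\pm$ have density $\psi^2(\cos\omega\pm w\sin\omega)^2$. Its affinity with $P_{\pm r}$ is $\cos(\alpha/2-\omega)=\sqrt{1-\varepsilon}$, so $H_\pm\in\mathcal N_\varepsilon(P_{\pm r})$. Moreover, $H_\pm(w)=\pm\sin2\omega$ and $H_\pm(w^2)\to1$.

The log likelihood ratio of the two samples is $2\tau'S_n+o(1)$, where $S_n=n^{-1/2}\sum w(\mathbf z_i)$. Under $H_\pm$, $S_n$ converges in law to $N(\pm\tau',1)$. By the Neyman–Pearson lemma, the two error probabilities of any test between $H_+$ and $H_-$ sum to at least $2\{1-\Phi(\tau')\}-o(1)$.

Consider the test that selects $H_+$ when the first coordinate of $\mathbf T_n^*$ is positive. By (7), an error under $H_\pm$ implies

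$$b(\mathbf T_n^*,P_{\pm r})\ge\tan\alpha>\tan(\alpha_\varepsilon+\tau/\sqrt n).$$

Hence $\liminf R_n(\mathbf T_n^*,\varepsilon,\tau)\ge1-\Phi(\tau')$. Let $\tau'\downarrow\tau$. □
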